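\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\E}{\mathbb E}
\newcommand{\Sp}{\mathbb S}
\newcommand{\cH}{\mathcal H}
\newcommand{\cE}{\mathcal E}
\newcommand{\tO}{\widetilde O}
\newcommand{\pto}{\stackrel{p}{\to}}
\newcommand{\ind}{\mathbf 1}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{Uncertainty Quantification from the Norm of the Last Hidden Layer of Wide Overfitted Tanh Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Post-processing methods attach prediction intervals to a pre-trained deep neural network (DNN) by modeling its last hidden layer. It is unclear why this layer should carry information about uncertainty, since the squared loss targets only the conditional mean. We show that overfitting can put the information there. We study tanh networks of any fixed depth, with all layers trained by full-batch gradient descent under a weak feature-learning scaling. The inputs are uniform on the sphere in $\mathbb R^d$, the mean is a polynomial, and the sample size and width are suitable powers of $d$. We prove that each low-degree harmonic component of the change in the squared norm of the last hidden layer is asymptotically a multiple of the same component of the conditional noise variance. The multiplier is proportional to the squared fraction of the noise that has been memorized, and it is nonzero for almost all hyperparameters. For Gaussian noise with a positive low-degree polynomial variance, an interpolating network therefore yields prediction intervals with asymptotically exact conditional coverage and oracle length, without a validation set or access to its training data. If the noise has unknown shape and its scale is monotone in one direction, a dimension-free number of validation labels suffices. In contrast, $o(d)$ labels do not suffice for a network trained on noiseless responses.
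\end{abstract}

\section{Introduction}

Deep networks are usually trained for point prediction, and error bars are added afterwards. The training residuals are of little help, because a large network drives them to zero. Split conformal prediction with absolute residuals \citep{vovk} restores marginal coverage using a validation set, but it gives every input an interval of the same length. Adapting to the input requires the conditional variance, which is hard to learn from a small validation set in high dimension.

\citet{sunliang} proposed to work with the last hidden layer. Their post-StoNet approach fits a sparse stochastic neural network (StoNet) to the output of this layer on validation data, and it performs well on overfitted networks. Their guarantee assumes that the response follows a sparse StoNet given these features. The pre-trained network enters through an informal argument, based on \citet{lsl}, that its last hidden layer is nearly a sufficient reduction of the input. There is reason to doubt this premise. Up to a constant, the population squared loss depends on the response only through its conditional mean, so a network trained on that loss learns nothing about the variance. Such information can come only from the noise in the training sample. Does ordinary training turn this noise into a usable description of uncertainty?

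This paper gives a positive answer for wide tanh networks of any fixed depth, with spherical inputs, a polynomial mean and weak feature learning. Let $R(x)$ be the mean squared activation of the last hidden layer after training, let $\bar R$ be its expectation at initialization, and let $v(x)=\Var(Y\mid X=x)$. If $P_k$ projects onto spherical harmonics of degree $k$, and the sample size $n$ is a large enough non-integer power of $d$, then
\begin{equation}\label{eq:intro}
P_k(R-\bar R)=\frac{n\gamma^2}{d^k}\big\{\nu^2c_k\,P_kv+o_P(1)\big\}\qquad\text{in }L^2 .
\end{equation}
Here $\gamma$ is the output scaling, and $\nu$ is proportional to the fraction of the training noise that has been fitted. The constant $c_k$ does not depend on the law of the response and is nonzero for almost all hyperparameters. Thus least-squares training performs two regressions. The output estimates the mean, and the hidden norm estimates the variance through a known filter. No low-dimensional structure is assumed for either function.

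Inverting the filter gives prediction intervals from the trained network alone. They are asymptotically conditionally valid for Gaussian noise with a positive low-degree polynomial variance. For a monotone single-index scale and noise of unknown shape, it suffices to sort a validation set of dimension-free size by $R$. We also prove that this is impossible without the training noise.

\paragraph{Related Works}
Our results touch four lines of research.

\noindent{\it $\bullet$ Uncertainty in Hidden Layers.} \citet{orhan} and \citet{postels} found experimentally that hidden activations reflect uncertainty. \citet{jordahn} fit a variance model to latent representations using held-out data. Their work and that of \citet{sunliang} are the closest to ours in aim. We know of no earlier theorem relating the hidden norm of a trained network to the conditional variance.

\noindent{\it $\bullet$ Wide Networks.} Our scaling lies between the neural tangent scaling \citep{jacot,chizat} and the maximal update scaling \citep{yanghu}. Expansions around the kernel limit are due to \citet{huangyau}, \citet{bordelon} and others. It is known that the leading change of a hidden-layer kernel is quadratic in the labels \citep{zavatone,bordelon}. Lemma~\ref{lem:equiv} is a version of this fact at polynomial width. Our main contribution is to determine what this quadratic form estimates.

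\noindent{\it $\bullet$ Overfitting and Data Reuse.} The behavior of kernel predictors on the sphere is known from \citet{gmmm} and \citet{ghosh}, and part (i) of Theorem~\ref{thm:main} is essentially their result. \citet{maennel} showed by a symmetry argument that training on random labels aligns the first-layer weights with the input covariance. \citet{dandi} and \citet{lee} showed that reusing data lets two-layer networks exploit nonlinear functions of the labels in index models. The full set of weights of a very wide network can even reveal the training sample \citep{loo}. Formula \eqref{eq:intro} concerns one scalar computed in a forward pass.

\noindent{\it $\bullet$ Conditional Coverage.} Informative conditional coverage is impossible without assumptions \citep{barber}. Mondrian conformal methods calibrate within bins of a difficulty score \citep{vovk,bostrom}. We show that the hidden norm can serve as such a score.

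Section~\ref{sec:equiv} describes the network and reduces its hidden norm to a quadratic form. Section~\ref{sec:main} gives the main theorem and the prediction intervals. Section~\ref{sec:example} works through an example, and Section~\ref{sec:concl} discusses the scope of the results. All proofs are in the Appendix.

\section{Asymptotic Equivalence between the Hidden Norm and a Quadratic Form}\label{sec:equiv}

Let $\Sp$ be the unit sphere in $\mathbb R^d$ with the uniform distribution. For functions on $\Sp$, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\Sp)$. We write $|\cdot|$ for the Euclidean norm of a vector, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms of a matrix.

Consider a DNN with $h\ge1$ hidden layers of width $N$ and activation $\psi=\tanh$:
\begin{equation}\label{eq:dnn}
\begin{gathered}
z_1=b_1+w_1x,\qquad z_l=b_l+w_l\psi(z_{l-1}),\quad l=2,\dots,h,\\
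F(x;\theta)=\frac1Nw_{h+1}^T\psi(z_h),\qquad f(x;\theta)=\frac{F(x;\theta)}\gamma,\qquad R(x;\theta)=\frac1N|\psi(z_h)|^2 .
\end{gathered}
\end{equation}
The prediction is $f$, and we call $R$ the \emph{hidden norm}. At the initial value $\theta^0$ the biases are zero. The weights are independent centered Gaussians, independent of the data, with variance $\sigma^2$ in $w_1$, $1/N$ in $w_2,\dots,w_h$, and $1$ in $w_{h+1}$.

Each block of parameters has a positive learning rate, and we collect these in $\eta=(\eta_{w_1},\eta_{b_1},\dots,\eta_{w_{h+1}})$. Let $\nabla$ denote the Euclidean gradient with each block multiplied by its learning rate, and with all blocks other than $w_2,\dots,w_h$ also multiplied by $N$. This is the gradient for a weighted inner product, which we use throughout for parameters. Second derivatives are written as bilinear forms $\nabla^2(\cdot)[\cdot,\cdot]$. Gradient descent on the mean squared error reads
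\begin{equation}\label{eq:gd}
\theta^{t+1}=\theta^t+\frac\gamma n\sum_{i=1}^ne_i^t\,\nabla F(x_i;\theta^t),\qquad e_i^t=y_i-f(x_i;\theta^t).
\end{equation}
After $T$ steps we write $f=f(\cdot\,;\theta^T)$ and $R=R(\cdot\,;\theta^T)$. The number $\bar R=\E R(x;\theta^0)$ is the same for all $x\in\Sp$.

Three kernels, all evaluated at $\theta^0$, govern the training:
\[
\begin{gathered}
\kappa_N=\langle\nabla F(x'),\nabla F(x'')\rangle,\\
U_N=\nabla^2R(x)[\nabla F(x'),\nabla F(x'')],\qquad V_N=\nabla^2F(x')[\nabla F(x''),\nabla R(x)].
\end{gathered}
\]
Their means $\bar\kappa,\bar U,\bar V$ depend on the inputs only through $(\rho_1,\rho_2,\rho_3)=(x^Tx',x^Tx'',x'^Tx'')$. This triple ranges over the convex body $\cE$ of off-diagonal entries of $3\times3$ correlation matrices. Derivatives on the boundary of $\cE$ are defined by continuity.

\begin{lemma}\label{lem:kernels}
As $N\to\infty$, the functions $\bar\kappa,\bar U,\bar V$ converge uniformly, with all their derivatives, to limits $\kappa,U,V$. The function $\bar\kappa$ is a power series with nonnegative coefficients on $[-1,1]$, and $\kappa(\rho)=\sum_{r\ge0}\kappa_r\rho^r$ with every $\kappa_r>0$.
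\end{lemma}

The function $\kappa$ is the neural tangent kernel. From now on $d\to\infty$ with $h,\sigma,\eta$ fixed, and the law of the data may change with $d$.

\begin{assumption}\label{ass:data}
The pairs $(x_i,y_i)$ are independent copies of $(X,Y)$, where (i) $X$ is uniform on $\Sp$; (ii) $Y=\mu(X)+\varepsilon$ with $\E(\varepsilon\mid X)=0$; (iii) $\mu$ is a polynomial of degree at most a fixed $q$; (iv) $\|\mu\|$ and each moment of $\varepsilon$ are bounded in $d$.
\end{assumption}

\begin{assumption}\label{ass:train}
(i) $\kappa(1)<1$; (ii) $\log n/\log d\to\omega$ for a non-integer $\omega>q$; (iii) $T/n\to\tau\in(0,\infty]$ and $T\le d^{C_1}$ for a constant $C_1$; (iv) $\gamma=N^{-\beta}$ for a fixed $\beta\in(0,1/4)$, and $N\ge d^{C_0}$ for a sufficiently large constant $C_0=C_0(h,\beta,\omega,C_1)$.
\end{assumption}

Assumption~\ref{ass:data} places only moment conditions on $v(x)=\E(\varepsilon^2\mid X=x)$. Assumption~\ref{ass:train}-(i) is a step size condition, met by scaling down $\eta$. In (iv), $\beta=0$ would be the maximal update scaling and $\beta=1/2$ the neural tangent scaling. The condition $\beta>0$ keeps the change of the features small, which is what we mean by weak feature learning. The condition $\beta<1/4$ makes the change of $R$ exceed its fluctuation at initialization.

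Let $y=(y_i)_{i\le n}$, $K=(\bar\kappa(x_i^Tx_j))_{i,j\le n}$, $A_t=(I-K/n)^t$ and $\hat e^t=A_ty$. Define
\begin{equation}\label{eq:H}
\begin{split}
\hat f(x)&=\frac1n\sum_{t<T}\sum_i\hat e^t_i\,\bar\kappa(x^Tx_i),\\
H(x)&=\frac1{n^2}\sum_{t,t'<T}\sum_{i,j}\hat e_i^t\hat e_j^{t'}\Big(\tfrac12\bar U+\ind\{t'<t\}\bar V\Big)(x^Tx_i,x^Tx_j,x_i^Tx_j).
\end{split}
\end{equation}

\begin{lemma}\label{lem:equiv}
Under Assumptions~\ref{ass:data} and \ref{ass:train},
\[
\|f-\hat f\|+\max_{t\le T}|e^t-\hat e^t|+\|\gamma^{-2}(R-\bar R)-H\|\pto0 .
\]
\end{lemma}

The output is thus linear in the labels, while the hidden norm is quadratic in them. The terms $i=j$ in \eqref{eq:H} involve $\varepsilon_i^2$. They have to be separated from about $n^2$ other terms, whose weights depend on the whole design through $A_t$.

\section{Uncertainty Quantification with the Hidden Norm}\label{sec:main}

Section~\ref{sec:forms} evaluates the quadratic forms that make up $H$, and Section~\ref{sec:cons} states the main theorem. Sections~\ref{sec:nolabel} and \ref{sec:few} construct prediction intervals without and with validation data. Throughout,
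\[
\ell=\lfloor\omega\rfloor,\qquad\lambda=\sum_{r>\ell}\kappa_r,\qquad\nu=\frac{1-\exp(-\lambda\tau)}{\lambda}.
\]
The space $\cH_k$ of spherical harmonics of degree $k$ has dimension $B_k\asymp d^k$. We write $\tO(a_d)$ for a quantity that is $O_P(d^\delta a_d)$ for every $\delta>0$.

\subsection{Quadratic Forms in the Residuals}\label{sec:forms}

Each $p\in\cH_k$ can be written as $p(x)=\mathbf p[x^{\otimes k}]$ for a symmetric traceless tensor $\mathbf p$. Fix integers $a,b,r\ge0$ with $a+b=k$, and let either $o_{tt'}\equiv\frac12$ or $o_{tt'}=\ind\{t'<t\}$. Put
\[
M_p=\Big((x_i^Tx_j)^r\,\mathbf p[x_i^{\otimes a}\otimes x_j^{\otimes b}]\Big)_{i,j\le n},\qquad L_p=\frac1{n^2}\sum_{t,t'<T}o_{tt'}A_tM_pA_{t'} .
\]
Let $J_{abr}\in\cH_k$ be the harmonic with $\langle J_{abr},p\rangle=y^TL_py$ for all $p\in\cH_k$.

\begin{lemma}\label{lem:forms}
Under Assumptions~\ref{ass:data} and \ref{ass:train},
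\[
\Big\|J_{abr}-\frac{n\nu^2}2\,\ind\{r+\min(a,b)>\ell\}\,P_kv\Big\|\le o_P(n)+\tO\big(\sqrt n\,d^k+d^{q+k/2}\big).
\]
\end{lemma}

The proof first shows that no single observation has much influence on $J_{abr}$. Rotation invariance then forces the limit to be a multiple of $P_kv$. We find the multiple by testing against one complex harmonic, for which $M_p$ factorizes.

\subsection{Consistency of the Hidden Norm}\label{sec:cons}

Call $k\ge0$ \emph{admissible} if $\omega>\max(2k,\,q+k/2)$. Let $Q=U+V$ and $Q_{ab}(\rho)=\partial_1^a\partial_2^bQ(0,0,\rho)/(a!\,b!)$, and define
\begin{equation}\label{eq:ck}
c_k=\frac{k!}2\sum_{a+b=k}\Big\{Q_{ab}(1)-\sum_{0\le r\le\ell-\min(a,b)}\frac{Q_{ab}^{(r)}(0)}{r!}\Big\}.
\end{equation}
This constant depends only on $k,\ell,h,\sigma$ and $\eta$.

\begin{theorem}\label{thm:main}
Suppose that Assumptions~\ref{ass:data} and \ref{ass:train} hold.
\begin{itemize}
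\item[(i)] $\|f-\mu\|\pto0$, and $n^{-1}\sum_i\{y_i-f(x_i)-\exp(-\lambda\tau)\varepsilon_i\}^2\pto0$.
\item[(ii)] For every admissible $k$,
\[
\Big\|\frac{d^k}{n\gamma^2}P_k(R-\bar R)-\nu^2c_kP_kv\Big\|\pto0 .
\]
\item[(iii)] If $k=1$ is admissible, then the centered hidden norm itself satisfies
\[
\Big\|\frac{d}{n\gamma^2}(R-P_0R)-\nu^2c_1P_1v\Big\|\pto0 .
\]
\item[(iv)] For every depth $h$, every $\sigma>0$ outside a countable set, and Lebesgue-almost every $\eta$, we have $c_k\ne0$ for all $k$ and $\ell$.
\end{itemize}
\end{theorem}

By (i), the network absorbs a fraction $1-\exp(-\lambda\tau)=\lambda\nu$ of the training noise, and $\tau=\infty$ is asymptotic interpolation. By (ii), the variance signal grows as the square of this fraction. Training for longer leaves the limit of the prediction unchanged and strengthens the variance signal. By (iii), if $c_1\ne0$ and $\|P_1v\|$ stays away from zero, the correlation between $R(X)$ and the best linear predictor of $\varepsilon^2$ tends to one in absolute value.

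\begin{remark}
The variation of $R$ is small in absolute terms, because $\gamma$ is small. Part (iii) says that it is nevertheless dominated by the variance signal, with no leading contribution from the mean or the initialization. We make no claim about the sign of $c_1$, so a larger norm need not mean a larger variance.
\end{remark}

\subsection{Prediction Intervals without Validation Data}\label{sec:nolabel}

The projections $P_kR$ are integrals of $R$ against known polynomials. They require only forward passes on artificial inputs. Let $z_\alpha$ be the $(1-\alpha/2)$-quantile of $N(0,1)$.

\begin{algorithm}[Intervals from the network alone]\label{alg:free}
\emph{Input:} the trained network, its training settings, a degree $k_0$ and a test point $x$.

$\bullet$ \emph{Variance recovery:} Compute $\displaystyle\hat v=\sum_{k=0}^{k_0}\frac{d^k}{n\gamma^2\nu^2c_k}P_k(R-\bar R)$.

$\bullet$ \emph{Interval construction:} Output $\widehat C(x)=f(x)\pm z_\alpha\sqrt{\max(\hat v(x),0)}$.
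\end{algorithm}

For any interval $\widehat C$, let ${\rm cov}(x)$ be the probability that $Y\in\widehat C(x)$, given $X=x$ and everything used to construct the interval.

\begin{corollary}\label{cor:free}
Suppose that Assumptions~\ref{ass:data} and \ref{ass:train} hold, $k_0$ is admissible, and $c_0,\dots,c_{k_0}\ne0$. Then $\|\hat v-P_{\le k_0}v\|\pto0$. If also $Y\mid X\sim N(\mu(X),v(X))$ with $v\ge v_0$ for a constant $v_0>0$, then
\[
\|{\rm cov}-(1-\alpha)\|\le\frac{z_\alpha}{v_0}\|P_{>k_0}v\|+o_P(1),\qquad
\big\|{\rm length}(\widehat C)-2z_\alpha\sqrt v\big\|\le\frac{2z_\alpha}{\sqrt{v_0}}\|P_{>k_0}v\|+o_P(1).
\]
\end{corollary}

Both errors vanish if $v$ is a polynomial of degree at most $k_0$, however many coordinates it involves. If $v$ is a fixed bounded continuous function of finitely many orthonormal projections of $\sqrt d\,x$, then $\limsup_d\|P_{>k_0}v\|\to0$ as $k_0\to\infty$, because polynomials are dense in Gaussian $L^2$. Any prescribed accuracy is then reached with polynomial sample size and width.

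\subsection{Prediction Intervals with Few Validation Labels}\label{sec:few}

A validation set removes the need to know the shape of the noise or any of the constants above. The next procedure is a Mondrian conformal method that uses only the ranks of $R$.

\begin{algorithm}[Post-processing by the hidden norm]\label{alg:rank}
\emph{Input:} the trained network, $m=m_0^2-1$ validation pairs and a test point $x$.

$\bullet$ \emph{Sorting:} Sort the $m$ validation inputs and $x$ by $R$, breaking ties at random. Cut the list into $m_0$ consecutive blocks of size $m_0$.

$\bullet$ \emph{Interval construction:} Let $\hat s$ be the $\lceil(1-\alpha)m_0\rceil$-th smallest absolute residual among the validation pairs in the block of $x$, or $\infty$ if there are too few. Output $\widehat C(x)=f(x)\pm\hat s$.
\end{algorithm}

\begin{assumption}\label{ass:index}
$\varepsilon=s(\sqrt d\,u^TX)\,\xi$ for a unit vector $u$. The function $s$ is fixed, monotone, nonconstant, Lipschitz, and bounded between two positive constants. The variable $\xi$ is independent of $X$ and has a fixed positive density, with mean zero, variance one and all moments finite. The validation and test pairs are further independent copies of $(X,Y)$.
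\end{assumption}

None of $u$, $s$ and the law of $\xi$ is known to the procedure. The oracle interval is $\mu(x)\pm z^*s(\sqrt d\,u^Tx)$, where $z^*$ is the $(1-\alpha)$-quantile of $|\xi|$.

\begin{corollary}\label{cor:rank}
Algorithm~\ref{alg:rank} has marginal coverage at least $1-\alpha$ whenever the validation and test pairs are exchangeable given the network. Suppose that Assumptions~\ref{ass:data}--\ref{ass:index} hold, $k=1$ is admissible and $c_1\ne0$. Then for every $\delta>0$ there is an $m$, not depending on $d$, such that for all large $d$,
\[
\E|{\rm cov}(X)-(1-\alpha)|\le\delta ,
\]
and with probability at least $1-\delta$ both endpoints of $\widehat C(X)$ are within $\delta$ of those of the oracle interval.
\end{corollary}

The next result shows that this gain comes from the training noise.

\begin{proposition}\label{prop:lower}
In Assumption~\ref{ass:index}, let $\xi\sim N(0,1)$, let $u$ be uniform on $\Sp$, and let $\mu$ and $s$ be known and not depend on $u$. Fix $\alpha\in(0,1/2)$. Consider any interval computed from $X$, from $m=o(d)$ validation pairs, and from side information that is independent of $u$ and of the validation and test pairs. Then
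\[
\liminf_{d\to\infty}\E|{\rm cov}(X)-(1-\alpha)|\ge c(s,\alpha)>0 .
\]
\end{proposition}

The side information may include unlimited unlabeled data. It may also include all the weights of any network trained on the noiseless pairs $(x_i,\mu(x_i))$, or by gradient descent on the population squared loss. Such a network can predict the mean perfectly and still be a worse starting point for post-processing than one that has interpolated the noise.

\section{An Illustrative Example}\label{sec:example}

For one hidden layer the kernels are explicit. Let $\varphi=\psi^2$ and $\eta(\rho)=\eta_{b_1}+\eta_{w_1}\rho$. Let $(z,z',z'')$ be centered Gaussian with variances $\sigma^2$ and correlations $(\rho_1,\rho_2,\rho_3)$. Differentiating \eqref{eq:dnn} gives
\[
\begin{split}
U&=\eta(\rho_1)\eta(\rho_2)\,\E[\varphi''(z)\psi'(z')\psi'(z'')],\\
V&=\eta(\rho_1)\,\E\big[\varphi'(z)\{\eta_{w_2}\psi'(z')\psi(z'')+\eta(\rho_3)\psi''(z')\psi'(z'')\}\big].
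\end{split}
\]
Each $c_k$ is therefore a polynomial in finitely many one-dimensional Gaussian integrals.

Now consider the model
\[
Y=\sqrt d\,u_0^TX+\sqrt{1+S^2}\,\xi,\qquad S=\sqrt d\,u^TX,\qquad\xi\sim N(0,1),
\]
with unknown unit vectors $u_0$ and $u$. Take $n=\lceil d^{9/2}\rceil$, $T=\lceil n\log d\rceil$, and hyperparameters as in Assumption~\ref{ass:train} and Theorem~\ref{thm:main}-(iv). The training error tends to zero, so a Wald interval based on the training residuals has limiting coverage zero. Split conformal prediction with a growing validation set has a constant limiting half-width $c$. Its conditional coverage is $P(|\xi|\le c/\sqrt{1+S^2}\mid S)$, which is close to zero for large $|S|$. Since $k_0=2$ is admissible, Algorithm~\ref{alg:free} recovers $1+S^2$ and has limiting conditional coverage $1-\alpha$, using no held-out labels.

\section{Conclusion}\label{sec:concl}

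Under Assumptions~\ref{ass:data} and \ref{ass:train}, and for almost all hyperparameters, a deep tanh network that fits its training noise records the low-degree part of the noise variance in the norm of its last hidden layer. In this setting, that gives a reason, derived from the training algorithm, to post-process the last hidden layer. For Gaussian noise it can also make the validation set unnecessary.

The results are asymptotic. They require spherical inputs, a polynomial mean and weak feature learning, and the exponent $C_0$ is large. They do not show that the response follows a sparse StoNet given the hidden layer. We have run no experiments, and the size of the effect under strong feature learning remains open.

\appendix
\section{Theoretical Proofs}

\subsection{Proof of Lemma~\ref{lem:kernels}}

A \emph{tensor program} starts from finitely many independent $N\times N$ matrices with i.i.d.\ $N(0,1/N)$ entries, independent standard Gaussian vectors in $\mathbb R^N$, and deterministic scalars. It then takes a fixed number of steps. Each step multiplies a vector by one of the matrices or its transpose, averages the coordinates of a vector, or applies coordinatewise a function of earlier vectors and scalars. These functions are smooth, and they and all their derivatives are polynomially bounded. The master theorem of \citet{golikov} states that if the initial scalars converge as $N\to\infty$, then every scalar of the program converges to a constant in $L^j$ for every $j<\infty$.

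\begin{proof}
We record three consequences for a program scalar $O$ whose initial scalars range over a compact set.

(a) Every moment of $O$ is bounded, uniformly in $N$ and the initial scalars. For fixed $N$ this follows from the polynomial bounds. A violating sequence would therefore have $N\to\infty$ and a subsequence with convergent initial scalars, contradicting the master theorem. Applying this to the average of a high power of a program vector $z$ gives $P(|z|_\infty>N^\epsilon)=O(N^{-j})$ for all $\epsilon,j>0$.

(b) $\Var(O)\le C/N$. By backpropagation, the derivative of $O$ in an initial vector has the form $z/N$, and its derivative in a matrix is a finite sum of terms $zz'^T/N$, where $z,z'$ are program vectors. Apply the Gaussian Poincar\'e inequality and (a).

(c) Suppose that $O$ depends on the inputs only through $w_1x,w_1x',w_1x''$ and the scalars $\rho_1,\rho_2,\rho_3$. These three vectors are bounded linear combinations of three standard Gaussian vectors, so (a) and (b) hold uniformly in $d$ and the inputs. By Gaussian interpolation, the derivative of $\E O$ in the covariance between two of them, say $z$ and $z'$, equals
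\[
\E\sum_{j\le N}\frac{\partial^2O}{\partial z_j\partial z_j'}=\E\,\partial_\epsilon\partial_{\epsilon'}O(z+\epsilon g,z'+\epsilon'g)\big|_{\epsilon=\epsilon'=0},
\]
where $g$ is a new standard Gaussian vector. This is again the mean of a program scalar, as are the derivatives in the explicit scalars. By induction and (a), every derivative of $\E O$ on $\cE$ is bounded uniformly in $N$. Pointwise convergence and the Arzel\`a--Ascoli theorem give uniform convergence of all derivatives.

Up to the learning rates, the blocks of $\nabla F$ and $\nabla R$ have the forms $\delta_l$, $\delta_1x^T$, $\delta_l\psi(z_{l-1})^T/N$ and $\psi(z_h)$, where the $\delta_l$ are backpropagated program vectors. Hence $\kappa_N,U_N,V_N$ are program scalars, and (c) proves the first claim.

The function $\bar\kappa$ is continuous and positive definite on spheres of every dimension. By \citet{schoenberg}, it is a power series with nonnegative coefficients. Its limit is \citep{jacot,yang2}
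\[
\kappa=\eta_{w_{h+1}}\Sigma_h+\sum_{l=1}^h(\eta_{b_l}+\eta_{w_l}\Sigma_{l-1})\prod_{j=l}^hD_j .
\]
Here $\Sigma_0(\rho)=\rho$, $\Sigma_l=\E\psi(z)\psi(z')$ and $D_l=\E\psi'(z)\psi'(z')$. The Gaussian pair $(z,z')$ has covariance function $\sigma^2\rho$ for $l=1$ and $\Sigma_{l-1}(\rho)$ for $l>1$. The Fourier transform of $\psi'={\rm sech}^2$ is positive, so $\E\psi^{(r)}(z)\ne0$ for every odd $r$. By Mehler's formula, all these series have nonnegative coefficients, the odd coefficients of $\Sigma_h$ are positive, and the even coefficients of each $D_l$ are positive. Thus every $\kappa_r>0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:equiv}}

\begin{proof}
Put $\Lambda=N^\epsilon$ for a small $\epsilon>0$, and $|z|_N=|z|/\sqrt N$. The symbol $\Xi$ denotes quantities bounded by a constant times $(d\Lambda)^C$, where $C$ depends only on $h,\omega,C_1$.

\emph{Step 1: a local expansion.} As in \citet{liu}, we control curvature through sup norms at initialization. For $O,O'\in\{F,R\}$, consider the scalars
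\begin{equation}\label{eq:basic}
\theta\mapsto O(x;\theta),\qquad\theta\mapsto\langle\nabla O(x;\theta),\nabla O'(x';\theta^0)\rangle .
\end{equation}
The second is a derivative in a fixed direction, which we compute by differentiating the forward pass. These scalars, and the backward pass for $\nabla O$, use a bounded number of steps of four kinds: fixed linear maps, multiplication by $w_l$ or $w_l^T$, normalized inner products, and coordinatewise maps $(z,z')\mapsto g(z)z'$ with $g,g',g''$ bounded. The \emph{adjoint} of an intermediate vector is $N$ times the derivative of the final scalar in that vector, at $\theta^0$. It is a program vector.

Call $x$ \emph{good} if, for all pairs $(x,x_i)$ and $(x_i,x)$, all these vectors and adjoints have sup norm at most $\Lambda$ at $\theta^0$. By (a), with probability tending to one every $x_i$ is good and the other points of $\Sp$ are good outside a set of measure $N^{-10}$. We may also assume that $|y|\le n$ and that $\|w_l\|\le3$ at $\theta^0$ for $2\le l\le h$.

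Let $x$ be good and $\|\theta-\theta^0\|\le\varrho\le1$, and write $\Delta$ for changes from $\theta^0$. We have
\[
\Delta\{g(z)z'\}=g(z)\Delta z'+\{\Delta g(z)\}z'(\theta^0).
\]
By induction over the steps, every vector changes by at most $\Xi\varrho$ in $|\cdot|_N$. In particular,
\begin{equation}\label{eq:grad}
\|\nabla O(x;\theta)-\nabla O(x;\theta^0)\|\le\Xi\varrho .
\end{equation}
The error of linearizing one step at $\theta^0$ is $\Delta w\,\Delta z$ for a matrix step, $\Delta z^T\Delta z'/N$ for an inner product, and
\[
\{\Delta g(z)\}\Delta z'+\{\Delta g(z)-g'(z(\theta^0))\Delta z\}z'(\theta^0)
\]
for a coordinatewise step. In each case its mean absolute value is at most $\Xi\varrho^2$. The linearization error of the final scalar is exactly the sum of these errors, each averaged against its adjoint. Hence the scalars \eqref{eq:basic} equal their linearizations at $\theta^0$ up to $\Xi\varrho^2$, and their gradients at $\theta^0$ have norm at most $\Xi$. With \eqref{eq:grad}, this gives, for $\theta,\theta'$ within $\varrho$ of $\theta^0$,
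\begin{equation}\label{eq:pair}
\begin{split}
\langle\nabla R(x;\theta),\nabla F(x_i;\theta')\rangle={}&\langle\nabla R(x),\nabla F(x_i)\rangle+\nabla^2R(x)[\theta-\theta^0,\nabla F(x_i)]\\
&+\nabla^2F(x_i)[\theta'-\theta^0,\nabla R(x)]+O(\Xi\varrho^2),
\end{split}
\end{equation}
where the derivatives on the right are taken at $\theta^0$.

\emph{Step 2: fluctuations at initialization.} The scalars $F(x;\theta^0)$ and $\langle\nabla R(x),\nabla F(x_i)\rangle$ are odd in $w_{h+1}$, so they have mean zero. By (b) and Markov's inequality, with probability tending to one these two scalars and $R(x;\theta^0)-\bar R$, $\kappa_N-\bar\kappa$, $U_N-\bar U$, $V_N-\bar V$ are all $O(\Xi N^{-1/2})$. This holds simultaneously over the training inputs, and in $L^2$ with respect to a test input $x$.

\emph{Step 3: the trajectory.} Put $\bar e^t=n^{-1}\sum_{t'<t}e^{t'}$ and $\epsilon_N=\gamma+N^{-1/2}\gamma^{-2}$. Since $0<\beta<1/4$, we have $\Xi\epsilon_N\to0$ when $\epsilon$ is small and $C_0$ is large. Suppose that $|e^{t'}|\le|y|+1$ for all $t'<t$. Then \eqref{eq:gd} and \eqref{eq:grad} give
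\begin{equation}\label{eq:path}
\|\theta^t-\theta^0\|\le\Xi\gamma,\qquad\theta^t-\theta^0=\gamma\sum_j\bar e_j^t\nabla F(x_j;\theta^0)+O(\Xi\gamma^2).
\end{equation}
By Steps 1 and 2, $f(x;\theta^t)=\sum_j\bar e_j^t\bar\kappa(x^Tx_j)+O(\Xi\epsilon_N)$, both at the training inputs and in $L^2$ over good $x$. Therefore
\[
e^t=y-K\bar e^t+O(\Xi\epsilon_N),\qquad\bar e^{t+1}=(I-K/n)\bar e^t+y/n+O(\Xi\epsilon_N).
\]
The errors here depend only on the assumed bound on the residuals. Since $0\preceq K/n\preceq I$, they at most add up over the $T$ steps. So $|e^t-\hat e^t|\le\Xi\epsilon_N\le1$, which closes the induction because $|\hat e^t|\le|y|$.

Finally,
\[
R(x;\theta^{t+1})-R(x;\theta^t)=\frac\gamma n\sum_ie_i^t\int_0^1\big\langle\nabla R\big(x;\theta^t+s(\theta^{t+1}-\theta^t)\big),\nabla F(x_i;\theta^t)\big\rangle\,ds .
\]
Insert \eqref{eq:pair} and \eqref{eq:path}, sum over $t$, and use Step 2. In $L^2$ over good $x$,
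\[
\frac{R-\bar R}{\gamma^2}=\frac1n\sum_{t<T}\sum_{i,j}e_i^t\Big\{\Big(\bar e_j^t+\frac{e_j^t}{2n}\Big)\bar U+\bar e_j^t\bar V\Big\}+O(\Xi\epsilon_N).
\]
Since $\bar U$ is symmetric in $x_i$ and $x_j$, the right side is $H+O(\Xi\epsilon_N)$. The remaining $x$ contribute $o(1)$, because $|f|$, $|\hat f|$, $|H|$ and $\gamma^{-2}|R-\bar R|$ are all at most $\Xi\sqrt N$.
\end{proof}

\subsection{Proof of Part (i) of Theorem~\ref{thm:main}}

We first collect facts that are also used for Lemma~\ref{lem:forms}.

\emph{The kernel matrix.} Let $g_j$ be the Gegenbauer polynomial of degree $j$ for $\Sp$, with $g_j(1)=1$. The kernel of $P_j$ is $B_jg_j(x^Tx')$, and $\E g_j(x^Tx')^2=1/B_j$ for independent uniform $x,x'$. As $d\to\infty$, $g_j(\rho)\to\rho^j$ coefficientwise. Hence $\bar\kappa=\sum_j\pi_jg_j$ with $\pi_j\ge0$, $\pi_j\to\kappa_j$ and $\sum_j\pi_j\to\kappa(1)$.

Let $G_j=(g_j(x_i^Tx_{i'}))_{i,i'\le n}$. Proposition 3 of \citet{gmmm} gives $\E\|G_j-I\|\to0$ for fixed $j$ if $n\le d^{j-\delta}$ for some $\delta>0$. This covers each $j>\ell$. Uniformly over $j>2\omega$, we also have $\E\|G_j-I\|_F^2\le n^2/B_j\to0$. Let the rows of $\Gamma$ be the values at $x_i$ of an orthonormal basis of $\cH_0\oplus\dots\oplus\cH_\ell$. Then
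\begin{equation}\label{eq:K}
K=\Gamma D\Gamma^T+\lambda I+E,\qquad\|E\|\pto0,\qquad\|\Gamma^T\Gamma/n-I\|\pto0,
\end{equation}
where $D$ is diagonal with entries $\pi_j/B_j$. The last limit is the matrix Chernoff bound, since every row of $\Gamma$ has squared norm $O(d^\ell)$.

In particular, $K\succeq\lambda I/2$ with probability tending to one, and then $\|A_t\|\le\exp(-\lambda t/2n)$. Steps after time $n\log^2d$ therefore change $\hat e^t$, $\hat f$, $H$ and $J_{abr}$ by less than any power of $d$. We may thus assume that $T/n=O(\log^2d)$.

Let $\Pi$ project onto the column space of $\Gamma$. Suppose that a matrix $Z$ with $n$ rows has $\|Z\|_F=O_P(\sqrt n)$ and $\|\Pi Z\|_F=o_P(\sqrt n)$. Then, uniformly in $t$,
\begin{equation}\label{eq:bulk}
\|A_tZ-(1-\lambda/n)^tZ\|_F\le\exp(-\lambda t/4n)\,o_P(\sqrt n).
\end{equation}
For the part $\Pi Z$ this follows from the bound on $\|A_t\|$. For $Z'=Z-\Pi Z$ we have $(K-\lambda I)Z'=EZ'$, so the difference equals $-n^{-1}\sum_{j<t}(1-\lambda/n)^jA_{t-1-j}EZ'$.

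\emph{The feature map.} Let $\bar\kappa_r\to\kappa_r$ be the coefficients of $\bar\kappa$. Let $\Phi$ have rows $\Phi_i=\bigoplus_r\bar\kappa_r^{1/2}x_i^{\otimes r}$, so that $K=\Phi\Phi^T$ and $|\Phi_i|\le1$. Since $s(1-s)^j\le1/(j+1)$ on $[0,1]$,
\begin{equation}\label{eq:smooth}
\|A_t\Phi\|\le\sqrt{\frac n{2t+1}},\qquad\frac1n\sum_{t<T}\|A_t\Phi\|\le\sqrt{\frac{2T}n},\qquad\frac1n\sum_{t<T}\|\Phi^TA_t\Phi\|\le1+\log T .
\end{equation}
Write $y=\boldsymbol\mu+\boldsymbol\varepsilon$. The squared norm of $\mu$ in the reproducing kernel Hilbert space of $\bar\kappa$ is $\sum_{j\le q}\|P_j\mu\|^2B_j/\pi_j$. Hence $\boldsymbol\mu=\Phi w$ with $|w|^2=O(d^q)$. By Assumption~\ref{ass:data}-(iv), $\E\max_iv(x_i)^2=\tO(1)$.

\begin{proof}[Proof of part (i)]
Given the inputs, $|\Pi\boldsymbol\varepsilon|^2$ has mean at most ${\rm rank}(\Pi)\max_iv(x_i)=o_P(n)$. Apply \eqref{eq:bulk} to $\boldsymbol\varepsilon$ and \eqref{eq:smooth} to $\boldsymbol\mu=\Phi w$. With $\bar e=n^{-1}\sum_{t<T}A_ty$, this gives
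\[
|A_Ty-\exp(-\lambda\tau)\boldsymbol\varepsilon|=o_P(\sqrt n),\qquad|\bar e-\nu\boldsymbol\varepsilon|=o_P(\sqrt n).
\]
The first relation and Lemma~\ref{lem:equiv} prove the claim about the residuals.

Next, $\|P_{>\ell}\hat f\|^2\le|\Phi^T\bar e|^2/B_{\ell+1}=\tO(n/d^{\ell+1})$, which tends to zero. The values of $P_{\le\ell}\hat f$ at the training inputs form the vector $\Gamma D\Gamma^T\bar e$. Since $K\bar e=y-A_Ty$ and $\Pi\boldsymbol\mu=\boldsymbol\mu$,
\[
\Gamma D\Gamma^T\bar e-\boldsymbol\mu=\Pi\{\boldsymbol\varepsilon-A_Ty-(\lambda I+E)\bar e\}.
\]
This vector has norm $o_P(\sqrt n)$. The last limit in \eqref{eq:K} gives $\|P_{\le\ell}\hat f-\mu\|\pto0$, and Lemma~\ref{lem:equiv} completes the proof.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:forms}}

\begin{proof}
Let $\|p\|=1$. Then $\|\mathbf p\|_F^2=d(d+2)\cdots(d+2k-2)/k!$. Regard $\mathbf p$ as a map from tensors of order $b$ to tensors of order $a$. We have $M_p=\Phi\Theta_p\Phi^T$, where
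\[
\Theta_p=(\bar\kappa_{a+r}\bar\kappa_{b+r})^{-1/2}\,\mathbf p\otimes I^{\otimes r}
\]
maps the summand of order $b+r$ to that of order $a+r$. Thus $\|\Theta_p\|=O(d^{k/2})$. By \eqref{eq:smooth}, deterministically and uniformly in $p$,
\begin{equation}\label{eq:Lp}
\|L_p\|=\tO(d^{k/2}),\qquad|L_p\boldsymbol\mu|+|L_p^T\boldsymbol\mu|=\tO(d^{(k+q)/2}),\qquad|\boldsymbol\mu^TL_p\boldsymbol\mu|=\tO(d^{q+k/2}).
\end{equation}

\emph{Step 1: averaging over the noise.} By the last bound, the term $\boldsymbol\mu^TL_p\boldsymbol\mu$ contributes $\tO(d^{q+k/2})$ to $\|J_{abr}\|$. Given the inputs, the rest of $y^TL_py$ has mean
\[
W(v,p)=\sum_iv(x_i)(L_p)_{ii}.
\]
Using $2v(x_i)v(x_j)\le v(x_i)^2+v(x_j)^2$, its conditional variance is at most
\[
C\|L_p\|^2\sum_i\E(\varepsilon_i^4\mid x_i)+C\big(|L_p\boldsymbol\mu|^2+|L_p^T\boldsymbol\mu|^2\big)\max_iv(x_i).
\]
This bound has expectation $\tO(nd^k)$. Summing over an orthonormal basis of $\cH_k$, the fluctuation contributes $\tO(\sqrt n\,d^k)$ to $\|J_{abr}\|$.

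\emph{Step 2: averaging over the inputs.} Fix $i$, and let $\Phi'$ be $\Phi$ without row $i$. Put
\[
\Omega_t=\Phi'(I-\Phi^T\Phi/n)^t,\qquad\Omega_t'=\Phi'(I-\Phi'^T\Phi'/n)^t .
\]
The operator $\Omega_t$ is $A_t\Phi$ without row $i$, and $\Omega_t'$ is the analogue of $A_t\Phi$ for the reduced sample. So both satisfy the first two bounds in \eqref{eq:smooth}. Moreover,
\[
\Omega_t-\Omega_t'=-\frac1n\sum_{j<t}\Omega_j'\Phi_i\Phi_i^T(I-\Phi^T\Phi/n)^{t-1-j}.
\]
Each term has rank at most one, so the nuclear norm of this difference is at most $\sqrt{2T/n}$. With $D_v={\rm diag}(v(x_j))_{j\ne i}$,
\[
W(v,p)=v(x_i)(L_p)_{ii}+\frac1{n^2}\sum_{t,t'<T}o_{tt'}\tr(D_v\Omega_t\Theta_p\Omega_{t'}^T).
\]
Drop the first term and replace $\Omega$ by $\Omega'$. The result does not depend on $x_i$, and it differs from $W(v,p)$ by at most $C(1+T/n)^2\|\Theta_p\|\max_j|v(x_j)|$. The Efron--Stein inequality gives
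\begin{equation}\label{eq:ES}
\Var W(v,p)=\tO(nd^k).
\end{equation}
Summed over a basis, this again contributes $\tO(\sqrt n\,d^k)$ to $\|J_{abr}\|$. The bound \eqref{eq:ES} also holds with any uniformly bounded function in place of $v$.

\emph{Step 3: symmetry.} The quantity $\E\{(L_p)_{11}\mid x_1=x\}$ is linear in $p$ and does not change when $p$ and $x$ are rotated together. For fixed $x$ it is therefore a linear functional on $\cH_k$ that is invariant under the rotations fixing $x$. By uniqueness of the zonal harmonic, it equals $\chi p(x)$ for a number $\chi$ that depends on neither $p$ nor $x$. Hence, for every $v\in L^2(\Sp)$,
\begin{equation}\label{eq:schur}
\E W(v,p)=n\chi\int vp .
\end{equation}
By bilinearity, \eqref{eq:ES} and \eqref{eq:schur} extend to complex $v$ and $p$.

\emph{Step 4: the value of $\chi$.} Let $\zeta(x)=\sqrt{d/2}\,(x^{(1)}+\mathrm ix^{(2)})$, where $x^{(1)},x^{(2)}$ are the first two coordinates. Take
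\[
p_0=\zeta^k,\qquad v_*=\bar\zeta^k\ind\{|\zeta|\le1\}.
\]
Then $p_0$ is harmonic, $\|p_0\|=O(1)$, $|v_*|\le1$, and $\int v_*p_0$ has a positive limit. The tensor of $p_0$ has rank one. Therefore $M_{p_0}=Z_aZ_b^T$, where $Z_a$ has rows $\zeta(x_i)^ax_i^{\otimes r}$ and $\|Z_a\|_F=O_P(\sqrt n)$. We claim that
\begin{equation}\label{eq:Za}
\frac1n\sum_{t<T}\big\|A_tZ_a-\ind\{a+r>\ell\}(1-\lambda/n)^tZ_a\big\|_F=o_P(\sqrt n).
\end{equation}
If $a+r\le\ell$, then $Z_a=\Phi Z'$ with $\|Z'\|_F^2=d^{a+r}/\bar\kappa_{a+r}$, and \eqref{eq:Za} follows from \eqref{eq:smooth}.

Let $a+r>\ell$. Write $\rho=x^Tx'$ for independent uniform $x,x'$. Separating equal and distinct indices and applying the Funk--Hecke formula to $\zeta^a\in\cH_a$, we get
\[
\begin{split}
\E\|\Gamma^TZ_a\|_F^2&=O(nd^\ell)+n(n-1)\sum_{j\le\ell}B_j\E\big[\zeta(x)^a\bar\zeta(x')^a\rho^rg_j(\rho)\big]\\
&=O(nd^\ell)+n(n-1)\|\zeta^a\|^2\sum_{j\le\ell}B_j\E[\rho^rg_a(\rho)g_j(\rho)].
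\end{split}
\]
The $j$-th term of the last sum is the coefficient of $g_j$ in the polynomial $\rho^rg_a(\rho)$. It tends to zero, because $j<a+r$ and the Gegenbauer basis converges to the monomial basis. By \eqref{eq:K}, $\|\Pi Z_a\|_F=o_P(\sqrt n)$, and \eqref{eq:bulk} gives \eqref{eq:Za}.

For both choices of weights, $n^{-2}\sum_{t,t'<T}o_{tt'}(1-\lambda/n)^{t+t'}\to\nu^2/2$. Put $\chi_0=\frac12\nu^2\ind\{r+\min(a,b)>\ell\}$. Apply \eqref{eq:Za} to $Z_a$ and $Z_b$, followed by the Cauchy--Schwarz inequality and the law of large numbers:
\[
W(v_*,p_0)=\chi_0\sum_iv_*(x_i)p_0(x_i)+o_P(n)=n\chi_0\int v_*p_0+o_P(n).
\]
Comparing with \eqref{eq:ES} and \eqref{eq:schur} gives $n|\chi-\chi_0|\le o(n)+\tO(\sqrt n\,d^{k/2})$. Steps 1--3 show that $\|J_{abr}-n\chi P_kv\|=\tO(\sqrt n\,d^k+d^{q+k/2})$. Since $\|v\|$ is bounded, the lemma follows.
\end{proof}

\subsection{Proof of Parts (ii) and (iii) of Theorem~\ref{thm:main}}

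\begin{proof}
Fix a large integer $M$. Expand $\bar U$ and $\bar V$ in $(\rho_1,\rho_2)$ around $(0,0,\rho_3)\in\cE$, keeping the terms of degree less than $M$. Replace each coefficient, which is a function of $\rho_3$, by the polynomial of degree at most $M$ with the same value at $1$ and the same derivatives of order less than $M$ at $0$. By Lemma~\ref{lem:kernels}, the coefficients of the resulting polynomials converge, and the error is at most
\[
C_M\big(|\rho_1|^M+|\rho_2|^M+|\rho_3|^M\ind\{\rho_3\ne1\}\big).
\]
At $(x^Tx_i,x^Tx_j,x_i^Tx_j)$ this error has root mean square $O(d^{-M/2})$. The weights in \eqref{eq:H} are bounded in probability by a power of $d$ that does not depend on $M$. For large $M$, the replacement thus changes $H$ by $o_P(1)$ in $L^2$. Call the new function $\widetilde H$. It is a polynomial in $x$ of degree less than $M$.

Consider a monomial $\rho_1^a\rho_2^b\rho_3^r$ and $p\in\cH_k$. The spherical mean of a homogeneous polynomial of degree $2j$ is its standard Gaussian mean divided by $d(d+2)\cdots(d+2j-2)$. Apply Wick's formula to
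\[
\int p(x)(x^Tx')^a(x^Tx'')^b\,dx ,
\]
noting that no two indices of the traceless tensor $\mathbf p$ can be paired. The integral vanishes unless $a+b=k+2j$ with $j\ge0$. For $j=0$ it equals
\[
\frac{k!}{d(d+2)\cdots(d+2k-2)}\,\mathbf p[x'^{\otimes a}\otimes x''^{\otimes b}].
\]
For $j\ge1$ it is a finite combination, with coefficients $O(d^{-k-j})$, of terms $(x'^Tx'')^{r'}\mathbf p[x'^{\otimes a'}\otimes x''^{\otimes b'}]$ with $a'+b'=k$.

So $P_k\widetilde H$ is a finite combination of the harmonics in Lemma~\ref{lem:forms}, and only the monomials with $a+b=k$ contribute at order $nd^{-k}$. For fixed $a,b$, the coefficients with $r>\ell-\min(a,b)$ sum, in the limit, to the expression in braces in \eqref{eq:ck}. Hence, for every $k<M$,
\begin{equation}\label{eq:final}
\|P_k\widetilde H-nd^{-k}\nu^2c_kP_kv\|\le o_P(nd^{-k})+\tO\big(\sqrt n+d^{q-k/2}\big).
\end{equation}
If $k$ is admissible, the right side is $o_P(nd^{-k})$ and $nd^{-k}\to\infty$. With Lemma~\ref{lem:equiv}, this proves (ii). If $k=1$ is admissible, \eqref{eq:final} also gives $\|P_k\widetilde H\|=o_P(n/d)$ for $2\le k<M$, which proves (iii).
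\end{proof}

\subsection{Proof of Part (iv) of Theorem~\ref{thm:main}}

\begin{proof}
There are countably many pairs $(k,\ell)$, so fix one. The kernel $Q$, and hence $c_k$, is a quadratic form in $\eta$. Let $c(\sigma)$ be the coefficient of $\eta_{b_h}^2$ in $c_k$. It suffices to show that $c$ is real analytic on $(0,\infty)$ and not identically zero.

With $\varphi=\psi^2$, the coefficient of $\eta_{b_h}^2$ in $Q$ is
\begin{equation}\label{eq:bb}
\E\big[\varphi''(z)\psi'(z')\psi'(z'')+\varphi'(z)\psi''(z')\psi'(z'')\big],
\end{equation}
where $(z,z',z'')$ is the limiting Gaussian triple of pre-activations in layer $h$. Its covariance matrix is obtained from that of the first layer by applying $h-1$ times the map $\Sigma\mapsto\E\psi(g)\psi(g)^T$, $g\sim N(0,\Sigma)$. Thus \eqref{eq:bb} is a function $\mathcal F(\Sigma)$ of the first-layer covariance, which has diagonal entries $\sigma^2$ and off-diagonal entries $\sigma^2\rho_1,\sigma^2\rho_2,\sigma^2\rho_3$. By Gaussian interpolation, $\mathcal F$ has bounded derivatives of every order on the positive semidefinite cone.

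Formula \eqref{eq:ck} uses finitely many derivatives at $(0,0,0)$ and $(0,0,1)$. At these points, any two of the three pre-activations in a layer are independent or equal. So $c(\sigma)$ is a polynomial in $\sigma^2$ and in expectations of bounded functions of one centered Gaussian variable. Such an expectation is analytic in the variance. By induction, the variance in each layer is positive and analytic in $\sigma$. Hence $c$ is analytic.

The Taylor series of $\mathcal F$ at zero is obtained by expanding all functions and applying Wick's formula. Let $\mathcal F_{\tan}$ be the formal series obtained with $\tan$ in place of $\tanh$. Its coefficients are nonnegative. Since $\tanh z=-\mathrm i\tan(\mathrm iz)$, the covariance maps of the two activations are conjugate under $\Sigma\mapsto-\Sigma$. Also, the integrand of \eqref{eq:bb} equals its $\tan$ version at $(\mathrm iz,\mathrm iz',\mathrm iz'')$. Therefore $\mathcal F(\Sigma)=\mathcal F_{\tan}(-\Sigma)$ as formal series, and all nonzero coefficients of total degree $j$ have the sign $(-1)^j$.

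The linear functional in \eqref{eq:ck} sends $\rho_1^a\rho_2^b\rho_3^r$ to $k!/2$ if $a+b=k$ and $r+\min(a,b)>\ell$, and to zero otherwise. So there is no cancellation in the coefficient of $\sigma^{2j}$ in the asymptotic expansion of $c(\sigma)$ at zero. It remains to find one nonzero term. Take an even $r>\ell$. The covariance map for $\tan$ is the identity plus terms with nonnegative coefficients. Hence the coefficient of $\Sigma_{12}^k\Sigma_{23}^r$ in $\mathcal F_{\tan}$ is at least
\[
\frac{\tan^{(r+1)}(0)}{k!\,r!}\Big\{(\tan^2)^{(k+2)}(0)\tan^{(k+r+1)}(0)+(\tan^2)^{(k+1)}(0)\tan^{(k+r+2)}(0)\Big\}.
\]
The first product in braces is positive for even $k$, and the second for odd $k$. The coefficient of $\sigma^{2(k+r)}$ in $c(\sigma)$ is therefore nonzero.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:free}}

\begin{proof}
The first claim follows from Theorem~\ref{thm:main}-(ii). The inequality $|\sqrt{\max(\hat v,0)}-\sqrt v|\le|\hat v-v|/\sqrt{v_0}$ gives the bound on the length. The conditional density of $Y$ is at most $(2\pi v_0)^{-1/2}$, so
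\[
|{\rm cov}-(1-\alpha)|\le\frac2{\sqrt{2\pi v_0}}\Big(|f-\mu|+\frac{z_\alpha|\hat v-v|}{\sqrt{v_0}}\Big).
\]
Take $L^2$ norms and use Theorem~\ref{thm:main}-(i).
\end{proof}

\subsection{Proof of Corollary~\ref{cor:rank}}

\begin{proof}
Let $j=\lceil(1-\alpha)m_0\rceil$. The blocks are formed symmetrically from all $m+1$ points. In each block, at least $j$ points have an absolute residual no larger than the $j$-th smallest among the others. Exchangeability gives the marginal coverage.

Let $S=\sqrt d\,u^TX$, which converges in law to $G\sim N(0,1)$. We have $P_1v(X)=\E\{Ss(S)^2\}S$. The coefficient converges to $\E\{Gs(G)^2\}$, which is nonzero because $s^2$ is monotone and nonconstant. Fix $m$. By Theorem~\ref{thm:main}-(iii), sorting by $R$ and sorting by $S$ give the same blocks with probability tending to one. By part (i), replacing $f$ by $\mu$ changes the center and all validation residuals by $o_P(1)$.

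It remains to study the procedure that sorts by $S$ and uses the scores $s(S_i)|\xi_i|$. Since $s$ is monotone, its oscillations over the blocks sum to at most $\sup s$. The test point falls in a uniformly distributed block, independently of the ordered values of $S$. The expected oscillation over its block is therefore at most $\sup s/m_0$. The $\xi_i$ are independent of the blocks, and the $j$-th smallest of $m_0-1$ copies of $|\xi|$ converges in probability to $z^*$. Thus $\hat s-z^*s(S)\to0$ in probability as $m_0\to\infty$, uniformly in $d$. This proves the claim about the endpoints. The claim about coverage follows because $s$ is bounded below and $\xi$ has a uniformly continuous distribution function.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lower}}

\begin{proof}
Let $\mathcal D$ consist of the validation data and the side information. Each validation pair carries at most $\log(\sup s/\inf s)$ mutual information about $u$, since the Gaussian law maximizes entropy at a given variance. The pairs are independent given $u$, so $I(u;\mathcal D)\le Cm$. Let $u'$ be a conditionally independent copy of $u$ given $\mathcal D$. Then $I(u;u')\le Cm$.

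For two independent uniform unit vectors, the even moments of $\sqrt d$ times their inner product are bounded by those of $G\sim N(0,1)$. The Donsker--Varadhan inequality therefore gives
\[
\frac d4\,\E(u^Tu')^2\le I(u;u')+\log\E\exp(G^2/4)=o(d).
\]
Since $X$ is independent of $(u,u',\mathcal D)$, the pair $\sqrt d\,(u^TX,u'^TX)$ converges in law to two independent standard normal variables. For $S=\sqrt d\,u^TX$ and bounded continuous $g$, it follows that $\E\{g(S)\mid\mathcal D,X\}\to\E g(G)$ in $L^2$. So the conditional law of $S$ given $(\mathcal D,X)$ converges in probability to $N(0,1)$ in the bounded Lipschitz metric.

For $-\infty\le a\le b\le\infty$, put $\Delta_{ab}(z)=|P(a\le s(z)\xi\le b)-(1-\alpha)|$. These functions are bounded and Lipschitz, uniformly in $a$ and $b$. The endpoints of $\widehat C(X)-\mu(X)$ are functions of $(\mathcal D,X)$. Hence
\[
\liminf_d\E|{\rm cov}(X)-(1-\alpha)|\ge\inf_{a\le b}\E\Delta_{ab}(G).
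\]
The infimum is attained, by compactness. If it were zero, then $P(a\le s(z)\xi\le b)=1-\alpha\in(1/2,1)$ for all $z$. This forces $a<0<b$ with at least one endpoint finite. The probability is then strictly decreasing in $s(z)$, which contradicts the fact that $s$ is nonconstant.
\end{proof}

\end{document}
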